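# Exact Delay Thresholds for a Parallel Self-adaptive Algorithm for Generalized Multiple-set Split Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy and Nghia solved the generalized multiple-set split feasibility problem by a viscosity method that selects the most violated constraint and takes a regularized self-adaptive step. We determine how far their strong convergence theorem extends when the constraints supply outdated reports, which may be reused, and the step-size rule is unchanged. Let the viscosity weights be of order $n^{-\theta}$, $0<\theta\le1$. Let the delays be bounded by a nondecreasing sequence $D_n$, after a synchronous initial phase whose length may depend on the problem. Strong convergence holds for all consistent problems if and only if $D_n=O(n^{\theta/2}/\log n)$. For finite-dimensional problems the exact condition is $D_n=O(n^{\theta/2})$, and for problems with a local linear error bound it is $D_n=o(n^{2\theta/3})$. Beyond each threshold we construct a problem whose iterates can be made unbounded, however late the delays begin. The example that forces the logarithm consists of three closed convex sets in $\ell^2$.

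2020 *Mathematics Subject Classification.* 47J25, 65Y05, 90C25.

*Key words and phrases.* split feasibility problems, parallel algorithm, unbounded delays, self-adaptive step size, counterexamples.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2^1,\dots,\mathcal H_2^N$ be real Hilbert spaces, let $\mathcal C_i\subset\mathcal H_1$ and $\mathcal Q_j^k\subset\mathcal H_2^j$ be closed convex sets, and let $\mathcal A_j\colon\mathcal H_1\to\mathcal H_2^j$ be bounded linear operators. The generalized multiple-set split feasibility problem asks for a point of

$$\text{(GSFP)}\qquad \Omega:=\Big(\bigcap_{i=1}^M\mathcal C_i\Big)\cap\Big(\bigcap_{j=1}^N\mathcal A_j^{-1}\Big(\bigcap_{k=1}^L\mathcal Q_j^k\Big)\Big).$$

If $\Omega\ne\emptyset$, a contraction $\mathcal F$ of $\mathcal H_1$ singles out the point $x^*\in\Omega$ with

$$\text{(VIP)}\qquad \langle x^*-\mathcal Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.$$

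List the $m=M+NL$ constraints as $\mathcal B_ix\in\mathcal K_i$, starting with the sets $\mathcal C_i$, for which $\mathcal B_i$ is the identity. Put

$$f_i(x)=\operatorname{dist}(\mathcal B_ix,\mathcal K_i),\qquad f=\max_if_i.$$

Thuy and Nghia [13] combined Moudafi's viscosity method [10], selection of the largest residual, and a regularized step of the self-adaptive type studied in [9]. In the present notation their method is

$$
\begin{cases}
\Xi_n=f(x^n)=f_{i_n}(x^n),\quad \xi_n=\nabla f_{i_n}(x^n),\quad h_n=\dfrac{\rho_n\Xi_n^3}{\Xi_n^2\|\xi_n\|^2+a_n},\\[2mm]
u^n=x^n-h_n\xi_n,\quad x^{n+1}=\alpha_n\mathcal Fx^n+(1-\alpha_n)u^n,
\end{cases}\tag{1.1}
$$

with $\xi_n=0$ if $\Xi_n=0$. We use the conditions

$$\text{(C1)}\qquad \alpha_n\in(0,1),\qquad \kappa^{-1}\varepsilon_n\le\alpha_n\le\kappa\varepsilon_n\ \ (n\ge1),\qquad\varepsilon_n:=n^{-\theta},$$

$$\text{(C2)}\qquad 0<\underline\rho\le\rho_n\le\bar\rho<1,\qquad 0<\underline a\le a_n\le\bar a,$$

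where $0<\theta\le1$ and $\kappa\ge1$. Under these conditions $x^n\to x^*$ by [13, Theorem 3.5]. All the weights tested in [13] have the order prescribed in (C1).

Method (1.1) is parallel because each residual can be computed by its own processor. However, every iteration waits for all the processors. We ask how much of this synchronization is needed. Suppose that the reports available at step $n$ may be up to $D_n$ steps old, and that the largest one is used as if it were current. For which $\{D_n\}$ does the convergence theorem survive?

**Earlier work.** (a) For bounded delays, convergence is classically obtained by making the step small in terms of the delay bound. See Bertsekas and Tsitsiklis [1] for gradient methods and Heaton and Censor [6] for common fixed point problems. Delayed subgradient methods are analyzed in [11].

(b) Unbounded delays can be handled by steps adapted to the delays, as in Hannah and Yin [4] and Wu et al. [14], or by prescribed vanishing steps, as in Zhou et al. [17]. Such methods can allow longer delays than those below, but their analyses do not cover the step in (1.1).

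(c) For residual-based selection in linear systems, Coleman analyzed an asynchronous Jacobi method with bounded delays [2]. He also observed numerically that asynchrony can destabilize adaptive Kaczmarz methods [3].

We answer the question exactly for (1.1). Let $\{D_n\}$ be nondecreasing, and allow a synchronous initial phase that depends on the problem (Definition 3.3). The thresholds are as follows.

| Class of consistent problems | Necessary and sufficient condition | Counterexample otherwise |
|---|---|---|
| all | $D_n=O(n^{\theta/2}/\log n)$ | three sets in $\ell^2$ |
| $\dim\mathcal H_1<\infty$ | $D_n=O(n^{\theta/2})$ | two sets in $\mathbb R^2$ |
| local linear error bound | $D_n=o(n^{2\theta/3})$ | a line and a half-plane |

We know of no earlier determination of the admissible growth of delays for this step-size rule.

The powers of $n$ come from the term $a_n$. Near $\Omega$ it makes $h_n$ of order $\Xi_n^3$, so a report used $D$ times can cause an overshoot once $D\Xi_n^2$ is large. The logarithm has a different cause. Even when $D\Xi_n^2$ is small, delays can make a slightly smaller residual win the selection. In infinite dimensions these errors can accumulate over about $\log n$ scales.

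This effect is related to the logarithmic loss in the last iterate of the subgradient method. That loss was bounded by Shamir and Zhang [12] and shown to occur by Harvey et al. [5]; its dependence on the dimension is studied in [8]. Our upper bound uses convex combinations of earlier iterates as comparison points, as do Zamani and Glineur [16]. Our main example borrows from [5] the idea of affine functions arranged so that descent along one raises the later ones. Here that effect has to be produced by delays alone, with three fixed sets and a step that depends on the residual.

Section 2 collects the tools. Section 3 proves sufficiency, and Section 4 constructs the counterexamples. Sections 5 and 6 give consequences, including those for discrete optimal control.

## 2. Preliminaries

Let $\Lambda=\max_i\|\mathcal B_i\|\ge1$. The functions $f_i$ and $f$ are convex and $\Lambda$-Lipschitz, and $\Omega=\{f=0\}$. Where $f_i(x)>0$,

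$$\nabla f_i(x)=\mathcal B_i^*(\mathcal B_ix-P_{\mathcal K_i}\mathcal B_ix)/f_i(x).$$

In this section $\Omega\neq\emptyset$ and $\mathcal F$ has contraction coefficient $\tau\in[0,1)$.

**Lemma 2.1.** [13, Theorem 3.5] *If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and (C2) holds, then (1.1) converges strongly to $x^*$.*

**Lemma 2.2.** *There is a nondecreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, that has the following property. If $\alpha\in(0,1)$, $x^+=\alpha\mathcal Fx+(1-\alpha)u$ and $\|x^+-x^*\|\le2$, then*

$$\|x^+-x^*\|^2\le(1-\alpha)\|u-x^*\|^2+\alpha\tau\|x-x^*\|^2+2\alpha\,\omega(f(x^+)).$$

*Proof.* Let $\omega(t)$ be the supremum of $\langle\mathcal Fx^*-x^*,z-x^*\rangle$ over all $z$ with $\|z-x^*\|\le2$ and $f(z)\le t$. Weak compactness, weak lower semicontinuity of $f$ and (VIP) give $\omega(t)\to0$. Apply $\|p+q\|^2\le\|p\|^2+2\langle q,p+q\rangle$ with $q=\alpha(\mathcal Fx^*-x^*)$ and $p+q=x^+-x^*$. Then estimate $\|p\|^2$ by convexity. □

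**Lemma 2.3.** (see [15]) *Let $0\le E_n\le(1-\gamma_n)E_{n-1}+\gamma_ne_n$ for large $n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $e_n\ge0$. Then $\limsup E_n\le\limsup e_n$.*

The last lemma is classical.

**Lemma 2.4.** *There are no $q+2$ vectors in $\mathbb R^q$ with pairwise negative inner products.*

*Proof.* Write a linear dependence among the first $q+1$ vectors as an equality of two nonnegative combinations with disjoint supports. Their common value has nonpositive squared norm, so some nontrivial nonnegative combination vanishes. Its inner product with the last vector is negative, a contradiction. □

## 3. Algorithm and convergence

From now on, parameters satisfying (C1) and (C2) are fixed, and $\{D_n\}$ is a nondecreasing sequence of nonnegative integers. A *problem* consists of the data of (GSFP), a mapping $\mathcal F$ and a starting point $x^0$, subject to the following.

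**Assumption 3.1.** *The set $\Omega$ is nonempty, and $\mathcal F$ is a contraction with coefficient $\tau\in[0,1)$.*

A problem has a *local linear error bound* if, for some $H>0$,

$$\text{(EB)}\qquad\operatorname{dist}(x,\Omega)\le Hf(x)\quad\text{for all $x$ in a neighborhood of }x^*.$$

**Algorithm 3.2.** For $n=0,1,\dots$, perform the following steps.

Step 1. For each $i$, receive the value and gradient of $f_i$ at an iterate $x^{s_i(n)}$, where $0\le s_i(n)\le n$.

Step 2. Let $\Xi_n=\max_if_i(x^{s_i(n)})$, and let $i_n$ be the least index attaining it.

Step 3. Let $\xi_n=\nabla f_{i_n}(x^{s_{i_n}(n)})$, or $\xi_n=0$ if $\Xi_n=0$.

Step 4. Compute $h_n$, $u^n$ and $x^{n+1}$ as in (1.1).

The numbers $n-s_i(n)$ are the *delays*, and each choice of them determines a *run*. A report may be used at several steps. The *synchronous run* has no delays and is an instance of (1.1).

**Definition 3.3.** A problem *tolerates* $\{D_n\}$ if there is $n_0$ such that $x^n\to x^*$ for every run whose delays vanish for $n<n_0$ and are at most $D_n$ for $n\ge n_0$.

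The initial phase cannot be omitted, even for bounded delays; see Remark 5.3.

Put $c_1=\underline\rho/(\Lambda^2+\bar a)$ and $c_2=1/\underline a$. Then

$$h_k\le c_2\Xi_k^3,\qquad\text{and}\qquad h_k\ge c_1\Xi_k^3\ \text{ if }\Xi_k\le1.\tag{3.1}$$

Let $\Delta_k=\max_i\|x^k-x^{s_i(k)}\|$. Lipschitz continuity gives $\Xi_k\ge f(x^k)-\Lambda\Delta_k$. If $\Xi_k>0$, convexity gives $\langle\xi_k,x^k-z\rangle\ge\Xi_k-f(z)-\Lambda\Delta_k$. Hence, for every $z\in\mathcal H_1$,

$$\|u^k-z\|^2\le\|x^k-z\|^2-2h_k\big(\Xi_k-f(z)-\Lambda\Delta_k-\Lambda^2h_k\big).\tag{3.2}$$

The following proposition bounds the residual at the end of a time interval.

**Proposition 3.4.** *Let $n_1<n$ and $r,\beta,\eta>0$, with $(n-n_1)\beta\ge r$. Suppose that, for $n_1\le k<n$,*

$$\Xi_k\le1,\quad\operatorname{dist}(x^k,\Omega)\le r,\quad\|x^{k+1}-u^k\|\le\beta,\quad\Lambda\Delta_k+\Lambda^2h_k+\Lambda\beta\le\eta.$$

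*Put $\delta=(2\beta r/c_1)^{1/4}$. Then:*

(i) *$f(x^n)\le3\delta+(6J+3)\eta+\Lambda2^{-J}r$ for every integer $J\ge0$.*

(ii) *If $\dim\mathcal H_1=q<\infty$, then $f(x^n)\le(2q+3)(\delta+3\eta)$.*

*Proof.* All iterates in this proof have indices in $[n_1,n]$. The hypotheses give $f(x^{k+1})\le f(x^k)+\eta$. Suppose that $k<n$, $0<\varrho\le r$ and

$$\|x^k-z\|\le\varrho,\qquad f(x^k)\ge\max\{\delta+\eta,\ f(z)+2\eta+\delta\varrho/r\}.$$

Then $\Xi_k\ge\delta$, so (3.1) and (3.2) give $\|u^k-z\|^2\le\|x^k-z\|^2-4\beta\varrho$. Thus $\|u^k-z\|\le\|x^k-z\|-2\beta$, and

$$\|x^{k+1}-z\|\le\|x^k-z\|-\beta.\tag{3.3}$$

Let $\ell_0=\delta+3\eta$. We may assume $f(x^n)>\ell_0$. Some iterate satisfies $f\le\ell_0$, since otherwise (3.3) with $z=P_\Omega x^{n_1}$ and $\varrho=r$ would force $x^n=z$.

For $\ell_0\le\ell<f(x^n)$, let $p(\ell)$ be the last iterate with $f\le\ell$. From $p(\ell)$ on, all iterates satisfy $f>\ell-\eta$. Induction with (3.3) gives the following statement.

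> $(*)$ If $\|p(\ell)-z\|\le\varrho\le r$ and $f(z)\le\ell-3\eta-\delta\varrho/r$, then all later iterates are strictly closer to $z$ than $p(\ell)$ is.

In particular, all iterates from $p(\ell_0)$ on lie within distance $r$ of $z_0:=P_\Omega p(\ell_0)$.

(i) Put $\ell_{j+1}=\ell_j+6\eta+2^{-j}\delta$, so that $\ell_J\le3\delta+(6J+3)\eta$. We may assume $f(x^n)>\ell_J$. Suppose that $j<J$, that $f(z_j)\le\ell_j$, and that all iterates from $p(\ell_j)$ on lie within $2^{-j}r$ of $z_j$. The midpoint $z_{j+1}$ of $z_j$ and $p(\ell_{j+1})$ satisfies

$$\|p(\ell_{j+1})-z_{j+1}\|\le2^{-j-1}r,\qquad f(z_{j+1})\le\ell_{j+1}-3\eta-2^{-j-1}\delta.$$

By $(*)$, the same properties hold for $j+1$. Hence $f(x^n)\le\ell_J+\Lambda2^{-J}r$.

(ii) Suppose that $f(x^n)>(2q+3)\ell_0$, and put $p_j=p((2j+1)\ell_0)$ for $0\le j\le q+1$. For $i<j$, apply $(*)$ with $\ell=(2j+1)\ell_0$, $z=(p_i+p_j)/2$ and $\varrho=r$. It shows that $x^n$ lies in the open ball with diameter $[p_i,p_j]$, that is,

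$$\langle p_i-x^n,p_j-x^n\rangle<0.$$

This contradicts Lemma 2.4. □

**Theorem 3.5.** *A problem satisfying Assumption 3.1 tolerates $\{D_n\}$ in each of the following cases:*

(a) *$D_n=O(n^{\theta/2}/\log n)$;*

(b) *$\dim\mathcal H_1=q<\infty$ and $D_n=O(n^{\theta/2})$;*

(c) *(EB) holds and $D_n=o(n^{2\theta/3})$.*

*For large enough $n_0$, the runs in Definition 3.3 also satisfy $f(x^n)=o(n^{-\theta/4})$ in cases (a) and (b), and $f(x^n)=O(n^{-\theta/3})$ in case (c).*

*Proof.* Constants may depend on the problem, the parameters and $\{D_n\}$. They do not depend on the run, on $n$, or on the number $\sigma$ below.

*Step 1: reduction of the residual.* Let $n\ge8$, $0<R\le1$ and $\varepsilon_n^{1/3}\le\Phi\le1/2$. Suppose that the delays before step $n$ are at most $D\le n/8$, and that

$$f(x^k)\le\Phi,\qquad\|x^k-x^*\|\le R\qquad(n/4\le k<n).\tag{3.4}$$

For $3n/8\le k<n$ we have $\Xi_k\le\Phi$ and

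$$\|x^{k+1}-u^k\|=\alpha_k\|\mathcal Fx^k-u^k\|\le\beta:=C_1\varepsilon_n,$$

where we take $C_1\ge3$. Hence $\|x^{k+1}-x^k\|\le C\Phi^3$ for these $k$, and $\Delta_k\le CD\Phi^3$ for $n/2\le k<n$. Proposition 3.4 therefore applies with

$$n_1=\lceil n/2\rceil,\qquad\eta=C_2(D+1)\Phi^3,\qquad r=R.$$

In case (c), fix $R$ so small that (EB) holds on the ball of radius $R$ about $x^*$, and use $r=\min\{R,H\Phi\}$ instead. Define

$$
\begin{aligned}
&\varphi_n=\sigma\varepsilon_n^{1/4},\quad R=c_3\sigma^4,\quad0<\sigma\le1&&\text{in cases (a), (b)},\\
&\varphi_n=\sigma\varepsilon_n^{1/3},\quad\sigma\ge1&&\text{in case (c)}.
\end{aligned}
$$

For large $n$ we have $\varphi_n\ge\varepsilon_n^{1/3}$. If $\Phi\ge\varphi_n$, then $(\delta/\Phi)^4\le Cc_3$ in cases (a) and (b), and $(\delta/\Phi)^4\le C\sigma^{-3}$ in case (c). Fix $c_3\le1$ small, respectively $\sigma$ large, so that $\delta\le\Phi/36$. In case (b) require also $(2q+3)\delta\le\Phi/8$.

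Let $G(\Phi)=\log(1/\Phi)$ in case (a), and $G(\Phi)=1$ otherwise. In cases (a) and (c), the least $J\ge0$ with $\Lambda2^{-J}r\le\Phi/12$ satisfies $J\le CG(\Phi)$. Use Proposition 3.4(i) in these cases and Proposition 3.4(ii) in case (b). We obtain $c_0>0$ such that, under (3.4),

$$\Phi\ge\varphi_n,\quad(D+1)\Phi^2G(\Phi)\le c_0\quad\Longrightarrow\quad f(x^n)\le\Phi/4.\tag{3.5}$$

*Step 2: the synchronous run.* This run converges to $x^*$ by Lemma 2.1. For large $n$, we can thus apply (3.5) with $D=0$ and

$$\Phi=\max\Big\{\varphi_n,\max_{n/4\le k<n}f(x^k)\Big\}.$$

Since $\varphi_k\le2\varphi_n$ for $k\ge n/4$, the ratios $Y_n=f(x^n)/\varphi_n$ satisfy

$$Y_n\le\max\Big\{\tfrac14,\ \tfrac12\max_{n/4\le k<n}Y_k\Big\}.$$

They are therefore bounded, and $\limsup Y_n\le1/4$. So for all large $k$ the synchronous run satisfies

$$f(x^k)\le\varphi_k,\qquad\|x^k-x^*\|\le R.\tag{3.6}$$

*Step 3: delayed runs.* Consider a run with delays bounded by $\{D_n\}$ that satisfies (3.6) for $n/4\le k<n$. Take $\Phi=2\varphi_n$ and $D=D_n=o(n)$. The upper limit of $(D+1)\Phi^2G(\Phi)$ is at most $C\sigma^2$ in cases (a) and (b), and is zero in case (c). Take $\sigma$ small in the first two cases. Then (3.5) gives $f(x^n)\le\varphi_n/2$ for large $n$.

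By (3.1) and (3.2),

$$\|u^{n-1}-x^*\|^2-\|x^{n-1}-x^*\|^2\le2h_{n-1}(\eta-\Xi_{n-1})\le2c_2\eta^4.$$

Here $\eta^4\le C\sigma^{12}\varepsilon_n$ in cases (a) and (b), and $\eta^4=o(\varepsilon_n)$ in case (c). Also $\|x^n-x^*\|\le R+C\Phi^3\le2$. With $E_n=\|x^n-x^*\|^2$ and $\gamma_n=(1-\tau)\alpha_{n-1}$, Lemma 2.2 yields

$$E_n\le(1-\gamma_n)E_{n-1}+\gamma_ne_n.$$

The sequence $e_n$ does not depend on the run. It equals $C_3\sigma^{12}+o(1)$ in cases (a) and (b), and $o(1)$ in case (c). In the first two cases, decrease $\sigma$ so that

$$C_3\sigma^{12}<c_3^2\sigma^8/256=(R/16)^2.$$

In all cases $e_n\le R^2$ for large $n$, so (3.6) also holds at $k=n$.

By Step 2 and induction, (3.6) holds for all $k\ge n_0$ whenever the synchronous phase has a sufficiently large length $n_0$. In case (c), Lemma 2.3 now finishes the proof.

In cases (a) and (b), Lemma 2.3 gives $\limsup\|x^n-x^*\|<R/16$. Together with $f(x^n)\le\varphi_n/2$, this says that the run eventually satisfies (3.6) with $\sigma/2$ in place of $\sigma$. Repeating Step 3 with $\sigma/2,\sigma/4,\dots$ proves that $x^n\to x^*$ and $f(x^n)=o(\varepsilon_n^{1/4})$. □

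## 4. Counterexamples

We work in $\mathbb R\times\mathbb R\times\ell^2$ with points $x=(v,w,y)$, or in the plane $y=0$. We take $\mathcal F\equiv x^0=(0,U,0)$, where $U\ge1$. The output constraint is trivial ($N=L=1$, $\mathcal A_1=I$, $\mathcal Q_1^1=\mathcal H_1$), so $\Lambda=1$. The sets are

$$\mathcal C_1=\{v=0\},\qquad\mathcal C_i=\{v+\phi_i(w,y)\le0\}\quad(i\ge2),\tag{4.1}$$

with each $\phi_i$ convex and $1$-Lipschitz. For $i\ge2$,

$$(v+\phi_i)_+/\sqrt2\le f_i\le(v+\phi_i)_+.$$

Outside $\mathcal C_i$ we have $\nabla f_i=(1,s)/\sqrt{1+\|s\|^2}$, where $s$ is a subgradient of $\phi_i$ at the projected point.

We say that a processor *reads* when it replaces its report by one computed at the current iterate. Between readings its report is unchanged. The first lemma shows that a sufficiently large residual can be made to grow without bound.

**Lemma 4.1.** *Consider sets of the form (4.1). Let $0<B\le1$ and $f(x^n)\ge B$. Let $D$ be an integer with $c_1DB^2\ge9$ and $D\alpha_l\le1/2$ for all $l\ge n$. If, from time $n$ on, all processors read exactly at the times $n,n+D,n+2D,\dots$, then the run is unbounded.*

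*Proof.* The first $D$ steps use the same residual $\Xi=f(x^n)$ and the same unit vector $\xi$. The $v$-component of $\xi$ has modulus at least $1/\sqrt2$. In these steps

$$h_l\ge\underline\rho\,\Xi^3/(\Xi^2+\bar a)\ge c_1B^2\Xi,$$

and the product of the factors $1-\alpha_l$ is at least $1/2$. Since $|v_n|\le\Xi$,

$$f(x^{n+D})\ge|v_{n+D}|\ge\frac{c_1DB^2}{2\sqrt2}\,\Xi-\Xi\ge2\Xi.$$

By induction, $f(x^{n+jD})\ge2^jB$. □

**Lemma 4.2.** *Suppose that $x^*=0$, and let $\zeta_n$ be the $w$-component of $\xi_n$ in the synchronous run. For every large $\nu$ there is $n\in[\nu,2\nu)$ with $h_n\zeta_n\ge U\varepsilon_\nu/(4\kappa)$.*

*Proof.* We have $w_n\to0$ by Lemma 2.1, and

$$w_{n+1}-w_n=\alpha_n(U-w_n)-(1-\alpha_n)h_n\zeta_n.$$

For large $\nu$ and $n\in[\nu,2\nu)$, the first term on the right is at least $3U\varepsilon_\nu/(8\kappa)$. If the assertion fails for $\nu$, then $w_{2\nu}-w_\nu\ge U\nu\varepsilon_\nu/(8\kappa)\ge U/(8\kappa)$. This is impossible for large $\nu$. □

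Call a problem *unstable* for $\{D_n\}$ if, for every $n_0$, it has an unbounded run whose delays vanish for $n<n_0$ and are at most $D_n$ afterwards.

**Theorem 4.3.** *Let (C1) and (C2) hold, and let $\{D_n\}$ be nondecreasing. In each case below there is an unstable problem of the stated form, with constant $\mathcal F$.*

(a) *If $D_n\ne O(n^{\theta/2}/\log n)$: three closed convex sets in $\ell^2$.*

(b) *If $D_n\ne O(n^{\theta/2})$: two closed convex sets in $\mathbb R^2$.*

(c) *If $D_n\ne o(n^{2\theta/3})$: a line and a half-plane in $\mathbb R^2$.*

*Proof of* (c). There is $\gamma>0$ with $D_\nu\ge\gamma\varepsilon_\nu^{-2/3}$ for infinitely many $\nu$. Take $\phi_2(w)=w$, so that $x^*=0$, and choose $U$ with $c_1\gamma(U/(4\kappa c_2))^{2/3}\ge9$. For large such $\nu$, Lemma 4.2 and (3.1) give $n\ge\nu$ with

$$f(x^n)\ge B:=\big(U\varepsilon_\nu/(4\kappa c_2)\big)^{1/3}.$$

Lemma 4.1 applies with $D=\lceil\gamma\varepsilon_\nu^{-2/3}\rceil\le D_\nu$, because $B\to0$ and $D\varepsilon_\nu\to0$. □

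The other two parts share a planar construction, with $U=1$. For integers $\nu_1<\nu_2<\cdots$, put $b_k=4^{-k}$ and $\delta_k=b_k^2\varepsilon_{\nu_k}^{1/4}$. By the hypothesis on $\{D_n\}$, we can choose the $\nu_k$ successively so that

$$\varepsilon_{\nu_k}\le\delta_k^3,\qquad\delta_{k+1}/b_{k+1}\le\delta_k/2,\tag{4.2}$$

$$D_{\nu_k}\delta_k^2\log(1/\delta_k)\ge k\ \text{ in case (a)},\qquad D_{\nu_k}\delta_k^2\ge k\ \text{ in case (b)}.\tag{4.3}$$

The first inequality in (4.2) gives $\delta_k\le b_k^8$. Define

$$\psi_k(w)=\delta_k(w/b_k-1),\qquad\psi=\max\{0,\sup_k\psi_k\}.$$

The function $\psi$ is convex, nondecreasing and $1$-Lipschitz, and it vanishes exactly on $(-\infty,0]$. By (4.2),

$$\psi=\psi_k\ge\delta_k\quad\text{and}\quad\psi_{k'}\le\delta_k/2\ \ (k'\ne k)\qquad\text{on }[2b_k,4b_k].\tag{4.4}$$

Consider the planar problem with $\phi_2=\psi$, for which $x^*=0$. By Theorem 3.5, its synchronous run satisfies $h_n\le c_2\varepsilon_n^{3/4}$ for large $n$. If $w_n\le3b_k$, then $\zeta_n\le\delta_k/b_k$, since projection onto $\mathcal C_2$ does not increase $w$. For $n\ge\nu_k$ this gives $h_n\zeta_n\le c_2b_k\varepsilon_{\nu_k}$. Comparison with Lemma 4.2 shows that, for every large $k$,

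$$w_n>3b_k\quad\text{for some }n\in[\nu_k,2\nu_k).\tag{4.5}$$

*Proof of* (b). At a time given by (4.5) we have $\psi(w_n)\ge2\delta_k$. Thus

$$f(x^n)\ge\max\{|v_n|,(v_n+2\delta_k)/\sqrt2\}\ge\delta_k/2.$$

Take $B=\delta_k/2$ and $D=\lceil36/(c_1\delta_k^2)\rceil$. For large $k$, (4.3) gives $D\le D_{\nu_k}$, and (4.2) gives $\kappa D\varepsilon_{\nu_k}\le1/2$. Apply Lemma 4.1. □

*Proof of* (a). Now the residual $\delta_k$ may be too small for Lemma 4.1. We add constraints that leave the synchronous run unchanged but allow delays to raise the residual.

*Step 1: the sets.* Fix a large $k$, write $\delta=\delta_k$ and $b=b_k$, and put

$$D=\Big\lceil\frac{2400}{c_1\delta^2\log(1/\delta)}\Big\rceil,\qquad B=\frac3{\sqrt{c_1D}}.$$

For large $k$ we have $D\le D_{\nu_k}$ and $3\delta<B<1/2$. Also $D\alpha_l\le\kappa D\delta^3\le1/2$ for $l\ge\nu_k$. By Lemma 4.1, it suffices to reach $f\ge B$ using delays at most $D$, none of them before time $\nu_k$.

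Define levels $\mu_j$ and increments $t_j$ by

$$\mu_1=\delta,\qquad t_j=\frac{c_1D\mu_j^3}{100},\qquad\mu_{j+1}=\mu_j+\tfrac32t_j.$$

Let $J$ be the last index with $\mu_J<B$. For $j\le J$ we have $t_j\le0.09\mu_j$, and consequently

$$t_j\le t_{j+1}\le\tfrac32t_j,\qquad\mu_j^{-2}-\mu_{j+1}^{-2}\ge t_j\mu_j^{-3}=c_1D/100.$$

Summing gives $J\le\frac1{24}\log(1/\delta)$, so $400^J\le\delta^{-1/4}$. We also have $\sum_{j\le J}t_j\le B$.

Choose $g_1,\dots,g_J\in\ell^2$ with

$$\|g_j\|^2=400^j\delta^{1/2},\qquad\langle g_i,g_j\rangle=-9\|g_i\|^2\quad(i<j).$$

Such vectors exist: the normalized Gram matrix has off-diagonal entries $-9\cdot20^{-|i-j|}$, so it is strictly diagonally dominant and hence positive definite. They satisfy $\delta^{1/2}\le\|g_j\|^2\le\delta^{1/4}$. Define the $1$-Lipschitz affine functions

$$\pi_j(w,y)=\psi_k(w)+\langle g_j,y\rangle-4(\mu_j-\delta),\qquad1\le j\le J.$$

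Carry out this construction for every large $k$, in mutually orthogonal subspaces of $\ell^2$. Let $\phi_2$ be the supremum of $\psi$ and all the $\pi_j$ with even $j$. Let $\phi_3$ be the supremum of all the $\pi_j$ with odd $j$. Both suprema range over all these $k$. Formula (4.1) defines three sets with $0\in\Omega\subset\{v=0,\ w\le0\}$, so $x^*=0$.

We have $\phi_2(w,y)\ge\psi(w)$, $\phi_2(w,0)=\psi(w)$ and $\phi_3(w,0)\le\psi(w)$. Hence, on the plane $y=0$, projection onto $\mathcal C_2$ is the planar projection and $f_3\le f_2$. The synchronous run is therefore the planar run considered above.

*Step 2: the projections.* All asymptotic notation below refers to $k\to\infty$ and is uniform in $j$. Note that

$$t_1\asymp\delta/\log(1/\delta),\qquad B\asymp\delta\sqrt{\log(1/\delta)},\qquad\delta/b\le\delta^{7/8}.$$

In particular, $B\delta^s=o(t_1)$ for each fixed $s>0$. Say that a point has *type $j$* if

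$$|w-3b|\le\delta^{1/4},\qquad y=-\sum_{i\le j}\lambda_i\frac{g_i}{\|g_i\|^2},$$

where $|\lambda_i-t_i|\le\delta^{1/5}t_i$ for $i<j$, and $0\le\lambda_j\le(1+\delta^{1/5})t_j$.

At such a point $\psi(w)=\psi_k(w)=2\delta+o(t_1)$. Since $9\sum_{i<j}t_i=6(\mu_j-\delta)$, the following hold up to errors $o(t_1)$:

$$
\begin{aligned}
\pi_j&=2\mu_j-\lambda_j\in[2\mu_j-t_j,\ 2\mu_j],\\
\pi_{j+1}&=2\mu_j+9\lambda_j-6t_j\le2\mu_j+3t_j,\\
\pi_i&=2\mu_j+9\lambda_j-4(\mu_i-\mu_j)\le2\mu_j-3t_j&&(i\ge j+2),\\
\pi_i&=2\mu_i-t_i+9\sum_{i<l\le j}400^{\,i-l}\lambda_l\le2\mu_i\le2\mu_j-2t_j&&(i<j).
\end{aligned}
$$

For $j\ge2$ we also have $\psi\le2\mu_j-2t_j+o(t_1)$. The functions belonging to other values of $k$ are at most $\delta/2$, by (4.4). It follows that

$$\phi_2,\phi_3\le2\mu_j+4t_j.\tag{4.6}$$

Let $i(j)=2$ for even $j$, and $i(j)=3$ for odd $j$. The same estimates show that $\pi_j$ exceeds every other function in the definition of $\phi_{i(j)}$ by at least $t_j-o(t_1)$.

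Suppose in addition that $0<v+\pi_j\le2B$, and project onto the half-space $\{v+\pi_j\le0\}$. Each defining function changes by at most $2B(\delta/b+9\|g_j\|^2)=o(t_1)$. So $\pi_j$ remains the largest in its family, and the projected point lies in $\mathcal C_{i(j)}$. It is therefore the projection onto that set, and

$$f_{i(j)}=\frac{v+\pi_j}{\chi_j},\qquad\nabla f_{i(j)}=\frac{(1,\delta/b,g_j)}{\chi_j},\qquad\chi_j=\|(1,\delta/b,g_j)\|=1+O(\delta^{1/4}).\tag{4.7}$$

*Step 3: the delays.* Follow the synchronous run up to the last time $n$ with $w_n>3b$. Then $n\ge\nu_k$ by (4.5), and $|w_n-3b|\le h_n\le c_2\delta^{9/4}$. If $|v_n|\ge B$ we are done, so assume $|v_n|<B$.

We describe a preparation followed by $J$ stages. Step 4 verifies that the iterates have type $1$ during the preparation and type $j$ during stage $j$. Every selected residual will lie in $[\delta-o(t_1),2B]$, and $|v|$ will stay below $2B$. Since $\alpha_l\le\kappa\delta^3$, each step changes $v$ by $(1+o(1))h_l$ in the direction of the correction, and $h_l\le8c_2B^3=o(t_1)$.

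In the preparation, first continue synchronously. Here $y=0$, $f_1=|v|$ and $f_2=(v+2\delta)_++o(t_1)$. The set $\mathcal C_2$ is selected if $v>-\delta+t_1/2$, and $\mathcal C_1$ is selected if $v<-\delta-t_1/2$. Selecting $\mathcal C_2$ lowers $v$, and selecting $\mathcal C_1$ raises it. So within $O(B/\delta^3)$ steps, $\mathcal C_2$ is selected at a point with $|v+\delta|\le t_1$. Keep all the reports made at that point until $v\le-\delta-6t_1$ for the first time. This takes at most $8t_1/(c_1\delta^3/2)\le D$ steps.

Stage $j$ consists of cycles. Write $\mu=\mu_j$ and $t=t_j$. Each cycle starts with

$$-\mu-7t\le v\le-\mu-3t,\tag{4.8}$$

which holds after the preparation. A cycle has two parts.

1. All processors read. By (4.6), $f_2,f_3\le\mu+t$, whereas $f_1\in[\mu+3t,\mu+7t]$. Thus $\mathcal C_1$ is selected. Keep these reports until $v\ge-\mu+10t$ for the first time.
2. Only processor $i(j)$ reads. By (4.7), its residual lies in $[\mu+8t,\mu+11t]$, so it is selected. Keep all reports until $v\le-\mu-6t$ for the first time.

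Each part moves $v$ by at most $18t$, in steps of size at least $c_1\mu^3/2$. A cycle therefore lasts at most $72t/(c_1\mu^3)\le D$ steps, so all delays are admissible. At its end, (4.8) holds again.

In the second part $v$ decreases by $(16+o(1))t$. By (4.7), the corrections add $(16+o(1))t\|g_j\|^2$ to $\lambda_j$ and nothing to the other coefficients. The viscosity factors remove only $O(D\delta^3t)=O(\delta t)$ from $\lambda_j$. Its net increase per cycle thus lies between $\delta^{1/2}t$ and $17\delta^{1/4}t$.

End stage $j$ after the first cycle that finishes with $\lambda_j\ge t_j$. This takes at most $\delta^{-1/2}+1$ cycles. At that moment

$$-\mu_{j+1}-\tfrac{11}2t_j\le v\le-\mu_{j+1}-\tfrac92t_j.$$

Since $t_j\le t_{j+1}\le\frac32t_j$, this implies (4.8) for the next stage. After stage $J$ it gives $f\ge|v|\ge\mu_{J+1}\ge B$.

*Step 4: verification of the types.* We argue by induction over the first $\delta^{-8/3}$ steps of this schedule. The weights $\alpha_l$ in these steps sum to at most $\kappa\delta^{1/3}$. Each correction changes $w$ by at most $8c_2B^3\delta^{7/8}\le\delta^3$. Hence $|w-3b|=O(\delta^{1/3})$.

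The current coefficient $\lambda_j$ starts at zero and stays in $[0,(1+17\delta^{1/4})t_j]$. A completed coefficient $\lambda_i$ starts in $[t_i,(1+17\delta^{1/4})t_i]$ and is afterwards multiplied by a total factor $1-O(\delta^{1/3})$. For large $k$, these bounds imply the required type at the next iterate.

The whole schedule takes at most

$$O(B/\delta^3)+D+J(\delta^{-1/2}+1)D=O(\delta^{-5/2})$$

steps, so it ends within the range of the induction. Lemma 4.1 now gives an unbounded run. Since $k$ can be arbitrarily large, the problem is unstable. □

## 5. Corollaries

Theorems 3.5 and 4.3 together give the three thresholds.

**Corollary 5.1.** *Let (C1) and (C2) hold, and let $\{D_n\}$ be nondecreasing. Among problems satisfying Assumption 3.1:*

(a) *all tolerate $\{D_n\}$ if and only if $D_n=O(n^{\theta/2}/\log n)$;*

(b) *all those with $\dim\mathcal H_1<\infty$ tolerate $\{D_n\}$ if and only if $D_n=O(n^{\theta/2})$;*

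(c) *all those satisfying (EB) tolerate $\{D_n\}$ if and only if $D_n=o(n^{2\theta/3})$.*

For (c), note that the line and the half-plane satisfy (EB). The counterexamples have $N=1$, so the same thresholds hold for the multiple-set split feasibility problem. After a translation they have $\mathcal F=0$, so the thresholds also hold for minimum-norm problems.

The synchronous phase can be absorbed into a constant.

**Corollary 5.2.** *Under (C1), (C2) and Assumption 3.1, there is $c>0$, depending on the problem, such that every run with delays at most $c\,n^{\theta/2}/\log(n+2)$ converges strongly to $x^*$.*

*Proof.* Apply Theorem 3.5(a) to a nondecreasing integer majorant of $n^{\theta/2}/\log(n+2)$ of the same order. For small $c$, the delays vanish before the resulting $n_0$. □

*Remark* 5.3. (1) The number $n_0$ cannot be independent of $x^0$. Take only the set $\{v=0\}$, with $\mathcal F=0$. The synchronous run satisfies $|v_{n+1}|\ge(1-\alpha_n)(1-\bar\rho)|v_n|$. For any given large $n$, a distant starting point therefore has $f(x^n)\ge1$. Lemma 4.1 then applies with the constant delay bound $\lceil9/c_1\rceil$.

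(2) The tolerance of delays is due to $a_n$. If $a_n=0$, then $h_n\ge\underline\rho\,\Xi_n$ in the example of Theorem 4.3(c). The proof of Lemma 4.1 then works with $D=\lceil9/\underline\rho\rceil$, starting from any late infeasible iterate. Such iterates exist, since otherwise $x^n$ would converge to $(0,U)\notin\Omega$.

(3) The residual rates in Theorem 3.5 cannot be improved, even without delays. For $O(n^{-\theta/3})$ this follows from Lemma 4.2. For $o(n^{-\theta/4})$, (4.5) gives $f(x^n)\ge\frac12 16^{-k}n^{-\theta/4}$ at some $n\in[\nu_k,2\nu_k)$, and the $\nu_k$ may grow arbitrarily fast.

## 6. An application to discrete optimal control problems

Consider the minimum-energy problem from [13, Section 6]:

$$\min\sum_{i=0}^{\mathcal N-1}\|u_i\|^2,\qquad x_{i+1}=A_{i+1}x_i+B_{i+1}u_i,\quad x_0=0,\quad u_i\in\mathcal C_i,\quad x_{\mathcal N}\in\mathcal Q.$$

The states and controls are finite-dimensional, and the sets are closed and convex. The terminal state is a linear function of the controls. So this is a minimum-norm split feasibility problem, with one processor for the control constraints and one for the terminal constraint.

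**Corollary 6.1.** *Let (C1) and (C2) hold, let $\mathcal F=0$, and let $\{D_n\}$ be nondecreasing. All feasible problems of this form tolerate $\{D_n\}$ if and only if $D_n=O(n^{\theta/2})$. All feasible problems with polyhedral $\mathcal C_i$ and $\mathcal Q$ tolerate $\{D_n\}$ if and only if $D_n=o(n^{2\theta/3})$.*

*Proof.* Sufficiency follows from Theorem 3.5(b) and (c), since Hoffman's bound [7] gives (EB) for polyhedral data. For necessity, translate the planar examples of Theorem 4.3 so that $\mathcal F=0$. Take $\mathcal N=1$ and $B_1=I$, with the line as control set and the other set as target. □

## 7. Conclusion

For viscosity weights of order $n^{-\theta}$ and a problem-dependent synchronous start, the convergence theorem of Thuy and Nghia extends to nondecreasing delay bounds $O(n^{\theta/2}/\log n)$, and to no others. Finite dimension removes the logarithm, and a local linear error bound raises the threshold to $o(n^{2\theta/3})$. These limits concern the unchanged step-size rule in a model where reports may be reused. They make no claim about methods that discard used reports or adapt the step to the age of a report.
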